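# On the Limits of Dual-Rail MSU3 on Tseitin Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-rail encoding turns a CNF formula into a Horn MaxSAT instance, on which the core-guided algorithm MSU3 has polynomial-size runs for the pigeonhole principle. Experiments suggested that this gain does not extend to Tseitin formulas. This paper determines how far it extends, measuring a run by the resolution proofs of its SAT calls. With a suitably ordered sequential counter, MSU3 has polynomial-size runs on graphs of bounded degree and bounded twin-width. It also has them on Urquhart formulas over Margulis expanders, which are exponentially hard for resolution. On every connected graph with $N$ edges and degree $O(\log N)$, it has runs of size $2^{O(N^{1/3}\log N)}$. The exponent $1/3$ is optimal for tree-shaped cardinality encodings, such as sequential counters and totalizers. For every $\delta>0$, random graphs of a suitable logarithmic degree require size $2^{N^{1/3-\delta}}$, for all choices of cores and trees.

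## 1 Introduction

SAT solvers based on clause learning produce resolution proofs, and so they fail on pigeonhole formulas and on Tseitin formulas over expanders. Ignatiev, Morgado and Marques-Silva [16] removed the first obstacle by changing the problem given to the solver. They replace each variable by two rails and ask a MaxSAT algorithm for a lower bound on the cost. For pigeonhole formulas, MSU3 [19] can reach the required bound in polynomial time.

The second obstacle appeared to remain. Of the 84 Urquhart instances tested in [16], Glucose solved 3 and the two reported core-guided solvers solved 5 and 22. The authors concluded that core-guided solving does not help on these formulas.

This paper shows that, as a proof system, it helps a great deal, and finds the limit. Consider a Tseitin formula on a connected graph with $N$ edges and maximum degree $\Delta$.

- If the inputs of its sequential counter are suitably ordered, MSU3 has a run of size $N^{O(\mathrm{tww}+\Delta)}$, where tww is the twin-width. It has polynomial-size runs on Urquhart formulas over Margulis expanders (Theorem 2).
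- For every such graph, an explicit order gives size $N^{O(N^{1/3}+\Delta)}$ (Theorem 3). Resolution needs size $2^{\Omega(N)}$ on bounded-degree expanders.
- For every $\delta>0$, there are polynomial-size Tseitin formulas, on graphs of logarithmic degree, for which every run with tree-shaped cardinality encodings has size $2^{N^{1/3-\delta}}$ or more (Theorem 4). This includes the partitioned form of MSU3 analyzed in [16].

The upper bounds assert that short runs exist, as in [16], and not that a particular solver finds them. The lower bound does not cover sorting networks, or algorithms such as OLL that nest cardinality constraints.

Section 2 fixes the proof system and discusses earlier work. Section 3 reduces the construction of runs to a graph layout problem, and Section 4 gives the layouts. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Tseitin Formulas & Their Dual-Rail Encoding

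Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $N$ edges and maximum degree $\Delta$. Let $\chi:V\to\mathbb F_2$ have sum 1. The *Tseitin formula* has a variable $x_e$ for each edge. For each vertex $v$, it has the $2^{\deg v-1}$ clauses expressing $\sum_{e\ni v}x_e=\chi(v) \pmod 2$. The following standard fact is proved by setting tree edges from the leaves towards $v$.

**Fact 1.** Given a spanning tree and a vertex $v$, any assignment to the edges outside the tree extends to one that violates exactly the equation of $v$.

The encoding of [16] has variables $p_e,n_e$ and soft clauses $(p_e),(n_e)$. It is convenient to call $a_e=\neg n_e$ and $b_e=\neg p_e$ the *rails* of $e$. The hard clauses are then $a_e\lor b_e$ for each edge, and the original clauses with $x_e$ replaced by $a_e$ and $\neg x_e$ by $b_e$. The cost of an assignment is its number of true rails. A lower bound of $N+1$ on the cost proves unsatisfiability.

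An edge is *proper* if exactly one of its rails is true, and *doubled* if both are. An assignment $x$ corresponds to the proper assignment $a_e=x_e$, $b_e=\neg x_e$. Doubling an edge satisfies all clauses of both its endpoints. For $X\subseteq E$, let $R(X)$ be the set of the $2|X|$ rails of $X$.

### 2.2 MSU3 & Cardinality Encodings

**Runs.** The algorithm maintains a partition of the rails into *groups* $R_i$, each with a *bound* $k_i$. Initially, each rail is a group with bound 0, which represents an unrelaxed soft clause.

A *call* consists of the hard clauses and an encoding of $\sum_{t\in R_i}t\le k_i$ for each current group. After refuting a call, the algorithm merges a collection of groups that includes all those used in the refutation. The new bound is one more than the sum of their bounds. Plain MSU3 always includes the previously merged group, while the partitioned form need not. By induction,

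$$\text{every solution of the hard clauses has at least } k_i \text{ true rails in } R_i. \tag{1}$$

A *run* is a sequence of $N+1$ calls, each with a resolution refutation. Its *size* is the total number of clauses involved. In the last call, $\sum_i k_i=N$.

Implementations count a relaxation variable $t'$, with a clause $\neg t\lor t'$, in place of each rail $t$. This changes sizes only polynomially. One can substitute $t$ for $t'$. Conversely, the hard clauses are positive in the rails, so they can be copied to the relaxation variables by resolution.

**Definition 1 (Tree encoding).** A *tree encoding* of $\sum_{t\in R}t\le k$ is a CNF encoding together with a rooted tree whose leaves are $R$ and whose nodes have at most three children. Each auxiliary variable belongs to a node. It has an *intended value*, which is a function of the numbers of true rails below the children of that node. Whenever at most $k$ rails are true, the intended values satisfy the encoding.

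Sequential and parallel counters [20] and totalizers [4] of any shape are tree encodings. So are their versions with implications in both directions.

### 2.3 Related Work

Bonet et al. [9] study the dual-rail methods as proof systems. They show that the core-guided method simulates resolution and has short proofs of further counting principles. They also show that the parity principle is easy for the hitting-set method and exponentially hard for dual-rail MaxSAT resolution. The latter system is simulated by an extension of MaxSAT resolution [17] with the strength of Sherali–Adams, for which Tseitin formulas on expanders are hard (see [2,14]). I know of no published superpolynomial lower bound for dual-rail MSU3, and of no published subexponential upper bound for it on these formulas.

Unrestricted extension variables give short proofs of parity contradictions [12]. In MSU3, the only extension variables are counters that read each rail once. The difficulty of comparing two such computations in different orders was studied for parity by Chew et al. [11].

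Twin-width was introduced in [10]. Hendrey et al. [15] determined its growth on sparse random graphs, and their counting argument suggested Lemma 4. Section 5 also uses random restrictions [5] with local extension variables [1], the width method [7], Gaussian width [6] and ball growing [3].

## 3 Reducing Refutations to Graph Layouts

Identify the two rails of each edge with its two half-edges, in either way. For $S\subseteq V$, let $R(S)$ be the set of half-edges at vertices of $S$.

**Definition 2 (Layout).** A *layout* of $G$ consists of a linear order of the half-edges, a binary tree with leaves $V$, and a binary tree with leaves $E$. A node is identified with the set of leaves below it. The layout has *width* $\omega$ if $R(Y)$ is a union of at most $\omega$ intervals for every node $Y$ of either tree.

Let $t_1,\dots,t_{2N}$ be the rails in layout order. The sequential counter [20] for $\sum t_i\le N$ has variables $s_{i,j}$ for $1\le i<2N$ and $1\le j\le N$. Its clauses include

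$$s_{i-1,j}\to s_{i,j},\qquad t_i\to s_{i,1},\qquad t_i\land s_{i-1,j}\to s_{i,j+1},\qquad \neg(t_i\land s_{i-1,N})$$

whenever the indices are in range. Let $y_i$ be the largest $j$ with $s_{i,j}$ true, or 0 if there is none. Set $y_0=0$ and $y_{2N}=N$.

Call the $y_i$ and the rails *registers*. Each value of a register is described by a conjunction of literals. A statement about some registers is *established* if, for each tuple of values violating it, a clause excluding that tuple has been derived. The counter clauses establish

$$y_i-y_{i-1}\ge t_i. \tag{2}$$

**Lemma 1.** Suppose a statement follows from established statements, and together they involve $m$ registers. Then it can be established in $O((N+1)^m)$ resolution steps.

*Proof.* Every tuple of values of all $m$ registers that violates the conclusion also violates a premise. Its clause is therefore a weakening of a derived clause. Eliminate the registers absent from the conclusion one at a time. The clauses for the $N+1$ values of $y_i$ resolve together on $s_{i,1},\dots,s_{i,N}$, and those for a rail resolve in one step. Weakenings can be removed from the final refutation. ∎

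**Theorem 1.** If $G$ has a layout of width $\omega$, then plain MSU3 with a sequential counter has a run of size $N^{O(\omega+\Delta)}$.

*Proof.* The first $N$ calls use the cores $\{a_e\lor b_e,\neg a_e,\neg b_e\}$, one per edge. The last call has the single constraint $\sum t_i\le N$. Encode it in layout order.

For a set $R$ of rails, put $f(R)=\sum_{t_i\in R}(y_i-y_{i-1})$. This is additive on disjoint sets, and equals $N$ on the set of all rails. If $R$ is a union of $\omega$ intervals, the sum telescopes to a function of $2\omega$ registers. Let $\nu(v)$ be the number of rails of the form $b_e$ among the half-edges at $v$. The refutation makes three passes.

| Pass | Direction | Statement established at each node |
|---|---|---|
| 1 | up the edge tree | $f(R(X))\ge \lvert X\rvert$ |
| 2 | down the edge tree | $f(R(X))=\lvert X\rvert$ |
| 3 | up the vertex tree | $f(R(S))\equiv\sum_{v\in S}(\chi(v)+\nu(v))\pmod 2$ |

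Pass 1 follows at a leaf from (2) and $a_e\lor b_e$, and at an inner node by additivity. Pass 2 holds identically at the root. Equality at a node and the inequalities at its two children give equality at both children.

At a leaf $e$, equality together with (2) and $a_e\lor b_e$ shows that $e$ is proper and that $f(\{t\})=t$ for both its rails. With the hard clauses of $v$, this gives Pass 3 at the leaf $v$. Additivity gives it at the inner nodes. At the root it reads $N\equiv N+1$, a contradiction.

There are $O(N)$ inferences, each involving $O(\omega+\Delta)$ registers, so Lemma 1 gives the bound. ∎

**Totalizers.** A balanced totalizer with the same leaf order gives size $N^{O((\omega+\Delta)\log N)}$. Give each node a register for its largest true output. For $0<i<2N$, let $y_i$ be the sum of the registers of the maximal subtrees within the first $i$ leaves. Each $y_i$ depends on $O(\log N)$ registers, and (2) follows from the clauses at the ancestors of $t_i$. The rest of the proof is unchanged.

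## 4 Short MaxSAT Proofs for Tseitin Formulas

### 4.1 A Polynomial Bound for Urquhart Formulas

**Lemma 2.** Let $\mathcal P_0,\dots,\mathcal P_h$ be partitions of $V$, from the singletons to $\{V\}$. Suppose each part of $\mathcal P_{i+1}$ is a union of at most $c$ parts of $\mathcal P_i$. Suppose also that each part has edges to at most $d$ parts of its own partition, itself included. Then $G$ has a layout of width at most $\max(cd,2c^2)$.

*Proof.* For $A,B\in\mathcal P_i$, let $R(A,B)$ be the set of half-edges at $A$ whose other end is in $B$. These sets form nested partitions of the half-edges, so some order makes all of them intervals.

The parts form a tree on $V$ with at most $c$ children per node, and each $R(A)$ has at most $d$ intervals. The nonempty sets of edges between two parts, possibly equal, form a tree on $E$. It has at most $c^2$ children per node, and each node contributes at most two intervals. Making both trees binary gives the bound. ∎

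A graph of twin-width tww can be contracted to one vertex, two vertices at a time, with all degrees at most $\mathrm{tww}+\Delta$ [15, Section 1]. Lemma 2 then applies with $c=2$ and $d=\mathrm{tww}+\Delta+1$.

**Example 1 (Urquhart formulas).** The Margulis expander [18] is bipartite, with both sides equal to $\mathbb Z_m^2$. It joins $(x,y)$ on the left to

$$(x,y),\quad (x+1,y),\quad (x,y+1),\quad (x,x+y),\quad (-y,x)$$

on the right. Following Urquhart [21], add a path through each side, here in lexicographic order. The resulting graph $U_m$ has degree at most 7. Its Tseitin formulas require resolution size $2^{\Omega(N)}$ [21,7].

Let $\mathcal P_i$ divide each side into boxes according to $(\lfloor x/2^i\rfloor,\lfloor y/2^i\rfloor)$, and let a final step merge the two sides. Each path edge is a shift by $(0,1)$ or $(1,1)$. These shifts, the five maps above, and all their inverses send a box into a product of two cyclic intervals of length at most $2^{i+1}$. Such a product meets at most 16 boxes. Hence Lemma 2 applies with $c=4$ and $d=O(1)$.

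Combining these layouts with Theorem 1 proves the next result.

**Theorem 2.** With a suitably ordered sequential counter, plain MSU3 has a run of size $N^{O(\mathrm{tww}(G)+\Delta)}$ on every dual-rail Tseitin formula. On the graphs $U_m$, it has runs of polynomial size.

The benchmark generator used in [16] need not produce the graphs $U_m$. The next bound applies to any graph.

### 4.2 A Cube-Root Bound for All Graphs

**Lemma 3.** Let $m=\lceil(2N)^{1/3}\rceil$. Then $G$ has a layout of width at most $\max(4m+1,\Delta)$.

*Proof.* Number the half-edges from 0 to $2N-1$, vertex by vertex. Write $h=(h_1,h_2,h_3)$ in base $m$, most significant digit first. Let $\bar h$ be the other half of the same edge. Order the half-edges lexicographically by

$$\mathrm{key}(h)=(h_1,\bar h_1,h_2,\bar h_2,h_3).$$

The vertex tree adds one vertex at a time, in the order of the numbering. A leaf has at most $\Delta$ intervals. An inner node has a half-edge set of the form $\{h:h<z\}$. Split this set by the first digit at which $h$ and $z$ differ. The first digit gives one interval. The second gives at most one interval for each value of $\bar h_1$. The third gives at most $m$ half-edges. The total is at most $2m+1$.

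The edge tree adds one edge at a time, in order of first appearance in the layout. An inner node has half-edge set $\Pi\cup\bar\Pi$, where $\Pi=\{h:\mathrm{key}(h)<\tau\}$ is one interval and

$$\bar\Pi=\{h:(\bar h_1,h_1,\bar h_2,h_2,\bar h_3)<\tau\}.$$

Split $\bar\Pi$ by the first position at which the tuple differs from $\tau$. Positions 1 and 2 each give at most one interval per value of $h_1$. Position 3 gives at most one per value of $h_2$. For positions 4 and 5, both $\bar h_1$ and $\bar h_2$ are fixed, which leaves at most $m$ half-edges. The total, including $\Pi$, is at most $4m+1$. ∎

**Theorem 3.** With the sequential counter ordered as in Lemma 3, plain MSU3 has a run of size $N^{O(N^{1/3}+\Delta)}$ on every dual-rail Tseitin formula.

*Proof.* Apply Theorem 1. ∎

## 5 A Matching Lower Bound

This section shows that the exponent $1/3$ cannot be lowered for tree encodings. The trees are cut into blocks of constant size, and each edge of $G$ links the blocks of its two rails. If these links expand, the last call contains a hard counting problem. If they cluster, it contains a hard system of parity equations.

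Fix $0<\varepsilon<1/12$ and set

$$\kappa=\lceil 5000/\varepsilon\rceil,\quad K=256\kappa,\quad r=\lceil 6K/\varepsilon\rceil,\quad C=50(r+2),\quad w=\lfloor n^{1/3-\varepsilon}\rfloor .$$

Hidden constants may depend on $\varepsilon$, and $n$ is sufficiently large.

### 5.1 The Random Graph

Draw $G$ from $G(n,C\ln n/n)$. With probability $1-o(1)$, it is 10-edge-connected, has $\Delta\le 3C\ln n$, and has $N=(1+o(1))\frac C2 n\ln n$ [8]. Its Tseitin formulas then have polynomial size. One further property is needed.

A *labeling* is a map $\ell:V\to\mathbb F_2^p$, for any $p$. The *level* of $v$ is the position of the first 1 in $\ell(v)$, or $\infty$ if $\ell(v)=0$. The labeling is *graded* if every level, including $\infty$, contains at most $2w$ vertices.

**Lemma 4.** With probability $1-o(1)$, the following holds for every $q$ with $n\le q\le n\ln^2n$, every graded labeling $\ell$, and all vectors $\lambda_1,\dots,\lambda_q$. At most $4q/\varepsilon$ edges $uv$ satisfy

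$$\ell(u)+\ell(v)=\lambda_i+\lambda_j\quad\text{for some } i,j \text{ with } |i-j|\le w. \tag{3}$$

*Proof.* First count all vertex pairs satisfying (3). At most $wn$ pairs lie within one level. For any other pair, let $u$ have the smaller level. The nonzero vector $\ell(u)+\ell(v)$ has at most $qw$ possible values, and its first 1 gives the level of $u$. This leaves at most $2w$ choices for $u$. Then $\ell(v)$ is determined, which leaves at most $2w$ choices for $v$. So at most $5qw^3$ pairs satisfy (3).

For each edge satisfying (3), choose witnesses $i,j$ and form $\mathbf 1_u+\mathbf 1_v+\mathbf 1_i+\mathbf 1_j\in\mathbb F_2^{V\sqcup[q]}$. Let $\Lambda$ be the span of these vectors. Let $P(\Lambda)$ be the set of all pairs $uv$ for which such a vector, with $|i-j|\le w$, belongs to $\Lambda$.

The linear map given by $\mathbf 1_u\mapsto\ell(u)$ and $\mathbf 1_i\mapsto\lambda_i$ vanishes on $\Lambda$. Hence every pair in $P(\Lambda)$ satisfies (3), and $|P(\Lambda)|\le5qw^3$. Also, $P(\Lambda)$ contains all the edges being counted.

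The space $\Lambda$ is spanned by at most $2q$ sums of four unit vectors. So it has at most $(2q)^{8q}\le n^{9q}$ possibilities. A fixed set of at most $5qw^3$ pairs contains $m=\lceil4q/\varepsilon\rceil$ or more edges with probability at most

$$\left(\frac{5e\,qw^3\,C\ln n}{mn}\right)^m\le n^{-5\varepsilon m/2}\le n^{-10q}.$$

A union bound over $\Lambda$ and $q$ finishes the proof. ∎

From now on, fix a graph with all these properties, any $\chi$, and any run with tree encodings.

### 5.2 The Structure of the Last Call

**Lemma 5.** In the last call, one of the following holds.

1. Every group is $R(X)$ for some $X\subseteq E$, and has bound $|X|$.
2. One rail is a group with bound 0, and all other rails form a group with bound $N$.

*Proof.* Assume there are at least two groups, since otherwise the first case holds. Let $m_i$ edges have both rails in $R_i$, and let $Y_i$ be the set of edges with exactly one. Let $G-Y_i$ have $j_i+1$ components. By 10-edge-connectivity, $j_i\le|Y_i|/5$, and $j_i=0$ if $|Y_i|<10$. Put $\eta_i=1$ if $R_i$ contains a rail of every edge, and $\eta_i=0$ otherwise.

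Some edge $e$ has only $\eta_i$ rails in $R_i$. Take a spanning tree with $j_i$ edges from $Y_i$. Set the other edges of $Y_i$ so that their rail in $R_i$ is false. Apply Fact 1 at an endpoint of $e$, and then double $e$. This solves the hard clauses, so (1) gives

$$k_i\le m_i+j_i+\eta_i .$$

Let $\sigma$ edges be split between two groups. Summing gives $N\le N-\sigma+2\sigma/5+2$, so $\sigma\le3$. Consequently all $j_i$ vanish, and at most one $\eta_i$ equals 1. Summing again gives $\sigma\le\sum_i\eta_i\le1$.

If $\sigma=0$, then all $\eta_i$ vanish and $k_i=m_i$, which is the first case. If $\sigma=1$, one group contains all rails but one, which is the second. ∎

In the second case, fix the split edge properly, with its singleton rail false. This restricts the last call to an instance of the first case on $G$ minus one edge. That graph is connected and retains the degree bound, the estimate of $N$, and Lemma 4. Nothing else is used below, so assume the first case.

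**Lemma 6.** Each group can be partitioned into *blocks* of at most $3K$ rails, all but at most one having at least $K$ rails, with the following property. The intended value of each variable is determined by the rails of one block and the sums of all blocks.

*Proof.* Repeatedly choose a lowest node with at least $K$ unassigned leaves below it. There are at most $3K$ such leaves. Make them a block, and assign to that block all unassigned nodes in the subtree. The remaining leaves and nodes form a final block.

If a node is assigned to $B$, the leaves below each of its children consist of a subset of $B$ and some whole blocks. Definition 1 gives the claim. ∎

Suppose $\Omega$ is a set of rail assignments on which every block has a constant sum and every group respects its bound. Give the auxiliary variables their intended values. All encoding clauses are then true on $\Omega$. Each clause $D$ of the refutation becomes a disjunction $\bigvee_B D_B$, where $D_B$ depends only on the rails of $B$. The *support* of $D$ is the set of blocks for which $D_B$ is not identically false on $\Omega$.

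Let $H$ be the multigraph on the blocks in which each $e\in E$ joins the blocks of $a_e$ and $b_e$. Its degrees are at most $3K$. A group with fewer than $K$ rails is a single block carrying only loops. Thus at most $4N/K$ blocks meet an edge that is not a loop.

A *cluster* is a set of non-loop edges that meets $b$ blocks, where $1\le b\le w$, and has at least $\kappa b$ edges. Fix a maximal family of edge-disjoint clusters. An edge is *clustered* if it is a loop or belongs to this family. By maximality,

$$\text{any } b \text{ blocks, } 1\le b\le w, \text{ span fewer than } \kappa b \text{ unclustered edges.} \tag{4}$$

### 5.3 When Few Edges Are Clustered

**Lemma 7.** If at least $N/2$ edges are unclustered, every refutation of the last call has size $2^{\Omega(w)}$.

*Proof.* **Removing the parity constraints.** Start with the unclustered edges. Repeatedly delete all edges at a block of degree less than $16\kappa$, or at a vertex of $G$ of degree less than $6K$. At most $16\kappa\cdot4N/K+6Kn<N/2$ edges are deleted. A nonempty set $E_1$ remains.

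Link each vertex $v$ meeting $E_1$ to the block of $a_e$, once for every $e\in E_1$ at $v$. Each such vertex has at least $6K$ links, and each block has at most $6K$. By Hall's theorem, these vertices can choose incident edges of $E_1$ whose $a$-rails lie in distinct blocks. Double the chosen edges, and call the other edges of $E_1$ *free*.

Set the edges outside $E_1$ properly, using Fact 1 at a vertex meeting $E_1$. All vertex clauses are now satisfied.

Let $\Omega$ be the product set in which a block with $d$ rails of free edges makes exactly $\min(6\kappa,d)$ of them true. Suppose a group has $b$ blocks meeting $E_1$. It then contains at least $8\kappa b$ edges of $E_1$, and these have at most $6\kappa b+2b\le8\kappa b$ true rails. Its other edges are proper, so it respects its bound. The only input clauses that can fail on $\Omega$ are $a_e\lor b_e$ for free $e$.

**Removing wide clauses.** Call a clause *wide* if its support has at least $w/4$ blocks. Mark each block independently with probability $1/2$. *Freeze* a marked block, at a uniformly random value, if no other marked block is within distance two along free edges.

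Degrees and block sizes are bounded by constants. So, for $B$ in the support of $D$, there is a constant probability that $B$ is frozen at a value making $D_B$ true. These events are independent for blocks at pairwise distance at least five. A wide clause has $\Omega(w)$ such blocks, and so is made true with probability $1-2^{-\Omega(w)}$.

If the refutation has fewer than $2^{cw}$ clauses, for a small enough constant $c>0$, some outcome makes all wide clauses true. Let $Z$ be its set of frozen blocks.

**Finding a wide clause.** Let $X$ be a set of unfrozen blocks. A point of $\Omega$ is *$X$-good* if it has the frozen values and satisfies $a_e\lor b_e$ for all free edges within $X\cup Z$. There are no such edges within $Z$, so $\emptyset$-good points exist.

Suppose $1\le|X|\le w$. By (4), more than half of the blocks in $X$ have fewer than $4\kappa$ free edges into $X$. Call these blocks *light*. A block has at most one frozen neighbor, and hence, by (4), fewer than $2\kappa$ free edges into $Z$. A light block $B$ can therefore make its rails true on all its free edges into $X\cup Z$. So any $(X\setminus\{B\})$-good point can be made $X$-good by changing only $B$. By induction, $X$-good points exist whenever $|X|\le w$.

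Let $\mu(D)$ be the least $|X|$ such that $D$ holds at all $X$-good points, or $\infty$ if there is no such $X$. This measure is at most 2 on input clauses, is subadditive under resolution, and exceeds $w$ on the empty clause. Some clause $D$ thus has $w/2<\mu(D)\le w$. Let $X$ attain this value.

For each light $B\in X$, some $(X\setminus\{B\})$-good point falsifies $D$. Changing only $B$ makes the point $X$-good, and so makes $D$ true. Hence every light block is in the support, and $D$ is wide. But wide clauses have $\mu=0$, a contradiction. ∎

### 5.4 When Many Edges Are Clustered

Now suppose at least $N/2$ edges are clustered. Fix a spanning tree $T$ of $G$, and put $M=2(r+2)n$ and $L=3\ln n$.

For a set $g$ of edges, let $\partial g=\sum_{uv\in g}(\mathbf 1_u+\mathbf 1_v)\in\mathbb F_2^V$. This is its boundary in $G$, which need not vanish when $g$ is a cycle of $H$. Extend labelings linearly to $\mathbb F_2^V$. Loops and pairs of parallel edges count as cycles.

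**Lemma 8.** There are edge-disjoint cycles $g_1,\dots,g_M$ of $H$, avoiding $T$ and of length at most $L$, such that every graded labeling $\ell$ has $\ell(\partial g_j)=0$ for fewer than $M/2$ indices $j$.

*Proof.* Take the disjoint union of the clusters, giving each its own copies of its blocks. Add one node carrying all loops, and delete the edges of $T$. Call the result $H^*$. Its cycles are cycles of $H$. It has at most $q=\lfloor N/\kappa\rfloor+1$ nodes, and $q$ is in the range of Lemma 4. Number the nodes cluster by cluster, so that the ends $i,j$ of any edge satisfy $|i-j|\le w$.

Choose the cycles one at a time, deleting each from $H^*$. By the choice of $C$, at least $N/2-n-ML\ge N/4$ edges remain at every step.

**One step.** Grow a ball around a non-isolated node. For some radius $1\le i\le\lceil\log_2N\rceil$, the ball of radius $i+1$ spans at most twice as many edges as the ball of radius $i$. Record a breadth-first tree of the smaller ball. Set that ball and its incident edges aside, and repeat.

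This produces a forest, and at least half of the remaining edges have both ends in one of its trees. Thus at least $N/8-q\ge N/10$ non-forest edges close a cycle with the forest. These cycles have length at most $2\lceil\log_2N\rceil+1\le L$. Choose one uniformly as the next $g_j$.

Fix a graded $\ell$. For a node $i$, let $\lambda_i=\ell(\partial P_i)$, where $P_i$ is its forest path to the root. Put $\lambda_i=0$ outside the forest. Consider an edge with ends $u,v$ in $G$ and ends $i,i'$ in $H^*$. Its cycle $g$ has $\ell(\partial g)=0$ exactly when $\ell(u)+\ell(v)=\lambda_i+\lambda_{i'}$. By Lemma 4, this holds for at most $4q/\varepsilon\le N/1000$ choices.

Consequently, let $W\subseteq\mathbb F_2^V$ be any subspace determined by the earlier choices. If some graded labeling vanishes on $W$, then

$$\Pr[\partial g_j\in W\mid g_1,\dots,g_{j-1}]\le 1/100. \tag{5}$$

**All steps.** Suppose a graded labeling vanishes on $\partial g_j$ for all $j$ in a set $Z$ with $|Z|\ge M/2$. Let $I\subseteq Z$ index the basis of these vectors chosen greedily in increasing order. Then $|I|\le n$, so $|Z\setminus I|\ge M/4$.

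For each $j\in Z\setminus I$, the vector $\partial g_j$ lies in the span of $\{\partial g_i:i\in I,\ i<j\}$, and a graded labeling vanishes on that span. For fixed $I$ and $Z$, (5) bounds the probability of all these events by $100^{-M/4}$. There are at most $3^M$ pairs $(I,Z)$, and $3^M100^{-M/4}<1$. ∎

**Lemma 9.** If at least $N/2$ edges are clustered, every refutation of the last call has size greater than $2^{n^{1/3-3\varepsilon}}$.

*Proof.* Suppose there is a refutation of at most this size. The proof extracts from it a graded labeling that contradicts Lemma 8.

**A linear system.** Give each cycle $g_j$ a bit $z_j$ that selects one of its two orientations. Each edge of the cycle makes true exactly its rail in the block that it enters. For a loop, $z_j$ selects one of the two rails. Changing $z_j$ flips $x_e$ for all $e\in g_j$ and preserves every block sum.

For each $v\in V$, use Fact 1 to fix the other edges properly, so that at $z=0$ exactly the equation of $v$ is violated. Let $\Omega_v$ be the resulting family of assignments. All edges are proper, so all group bounds hold. The only input clauses that can fail are vertex clauses. Those of $u$ hold whenever

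$$\mathcal E_u:\qquad \sum_j(\partial g_j)_u\,z_j=[u=v].$$

For $S\subseteq V$, let $\mathcal E_S$ be the sum of these equations over $u\in S$.

**Removing wide clauses.** Let rk denote the rank of a subfamily of the vectors $\partial g_j$. Start with $J=[M]$. While some $Y\subseteq J$ has

$$|Y|<r\,(\mathrm{rk}\,J-\mathrm{rk}(J\setminus Y)),$$

remove $Y$ from $J$. At most $rn$ indices are removed in total. Edmonds' theorem [13] says that a matroid with no such $Y$ has $r$ disjoint bases. Set $z_j=0$ outside $J$, and restrict each $\Omega_v$ accordingly.

Independently for each $j\in J$, fix $z_j$ to a random bit with probability $\rho=n^{-2/r}$. Let $J^*$ be the set of unfixed indices. With probability $1-o(1)$, all three of the following hold.

(a) *At most $n$ indices of $J$ are fixed.* Their expected number is $o(n)$.

(b) *$\mathrm{rk}\,J^*=\mathrm{rk}\,J$.* Expose the $r$ bases in turn. If the unfixed vectors seen so far lack $m$ dimensions, the next basis contains $m$ vectors that supply them. The expected deficiency therefore shrinks by a factor $\rho$ at each step. It ends at most $n\rho^r=1/n$.

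(c) *For every $v$, each clause of the refutation depends on at most $w/3$ unfixed bits.* Each $D_B$ depends on at most $3K$ bits, so only clauses with at least $w/(9K)$ blocks in their support need attention. A block shares bits with at most $3KL$ blocks. Such a support thus contains $\Omega(w/\log n)$ blocks with disjoint sets of bits. Each of them independently makes $D$ identically true with probability at least $(\rho/2)^{3K}=\Omega(n^{-\varepsilon})$. The failure probability is $\exp(-\Omega(n^{1/3-2\varepsilon}/\log n))$, which allows a union bound over all clauses and all $v$.

Fix an outcome satisfying (a)–(c).

**Narrow sets.** Let $\mathrm{odd}(S)\subseteq J^*$ index the unfixed bits occurring in $\mathcal E_S$. It does not depend on $v$. Call $S$ *narrow* if it can be built from singletons by symmetric differences, with $|\mathrm{odd}(S')|\le w$ for every set $S'$ constructed, including $S$. Singletons are narrow, since $\Delta\le w$. Call $S$ *closed* if $\mathrm{odd}(S)=\emptyset$. By (b), no bit indexed by $J$ occurs in the equation of a closed set, so that equation reads $0=[v\in S]$.

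*Claim: every vertex $v$ belongs to a closed narrow set.* Suppose $v$ does not, and work in $\Omega_v$. For $Y\subseteq J^*$ with $|Y|\le w$, consider the equations $\mathcal E_S$ with $S$ narrow and $\mathrm{odd}(S)\subseteq Y$. They are closed under addition and do not include $0=1$. Hence they have solutions, which will be called *$Y$-good* assignments.

For $Y'\subseteq Y$, a $Y$-good assignment restricts to a $Y'$-good one. Conversely, every $Y'$-good assignment extends to a $Y$-good one, because each linear consequence that mentions only $Y'$ is already an equation for $Y'$.

Let $Y_D$ index the bits on which a clause $D$ depends. By induction, $D$ is true under all $Y_D$-good assignments. For an input clause of a vertex $u$, extend the assignment to $Y_D\cup\mathrm{odd}(\{u\})$, where $\mathcal E_u$ holds. For a resolvent, extend it to the bits of both premises, which by (c) gives at most $w$ bits in all. The empty clause yields a contradiction, proving the claim.

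**The labeling.** The closed narrow sets form a vector space. By the claim, a random member contains each vertex with probability $1/2$. So for any $U\subseteq V$ with $|U|>2w$, some narrow set contains at least $w$ vertices of $U$. Take the first set in its construction with this property. It is the symmetric difference of two sets that lack the property, so it contains fewer than $2w$ vertices of $U$.

Start with $U=V$. Repeatedly choose such a set and remove its vertices from $U$, until $|U|\le2w$. This gives narrow sets $S_1,\dots,S_p$ with $p\le n/w$. By construction, the labeling

$$\ell(u)=([u\in S_1],\dots,[u\in S_p])$$

is graded. If $\ell(\partial g_j)\ne0$, then $j\notin J^*$ or $j\in\mathrm{odd}(S_i)$ for some $i$. There are at most $rn+n+pw\le(r+2)n=M/2$ such indices. This contradicts Lemma 8. ∎

Lemmas 7 and 9 cover all cases. Taking $\varepsilon=\delta/4$ and using $N=O(n\log n)$ gives the lower bound.

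**Theorem 4.** For every $0<\delta<1/3$ there is a constant $C$ such that, with probability $1-o(1)$ over $G\sim G(n,C\ln n/n)$, the following holds. Every Tseitin formula on $G$ has polynomial size. On its dual-rail encoding, every run of plain or partitioned MSU3 with tree encodings has size at least $2^{N^{1/3-\delta}}$.

## 6 Conclusions & Research Directions

The advantage of dual-rail MSU3 over resolution extends from counting to parity. The counter that the algorithm already contains, if suitably ordered, gives polynomial-size proofs for Urquhart formulas over Margulis expanders. For Tseitin formulas of logarithmic degree, it lowers the worst-case exponent to $1/3$, and no choice of cores or tree encodings lowers it further.

Three questions remain. The first concerns bounded degree: Section 5 uses logarithmic degree to find $\Theta(n)$ disjoint cycles of logarithmic length. For cubic graphs the exponent is smaller, since their twin-width is at most $n^{1/4+o(1)}$ [15] and Theorem 2 applies. The second is whether sorting networks or nested constraints, for which Lemma 6 need not hold, can beat the cube root. The third is experimental. The order in Lemma 3 takes one sort to compute, and it would be useful to know whether a solver can exploit it.
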